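\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}:}
\allowdisplaybreaks

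\title{American Put Prices Do Not Determine the Pricing Operator:\\
Exact Calibration and Non-Uniqueness of Local Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Dupire's theorem, European put prices of all strikes and maturities determine a local volatility, and with it the operator that sends payoffs to prices. We prove that this fails for American puts. For every positive interest rate and every finite horizon, there are infinitely many smooth, uniformly elliptic local volatility models whose American put prices equal the Black--Scholes ones exactly, at all strikes and all maturities up to the horizon. These models disagree on other payoffs, including European puts. The result follows from an existence theorem for the American calibration problem: small smooth perturbations of the American put surface below the immediate-exercise strike, and of the call surface above it, can be prescribed independently and are matched exactly by one local volatility. The proof shows that the derivative of American prices with respect to European prices is a Volterra operator of the second kind, and concludes by a Nash--Moser iteration.
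\end{abstract}

\section{Introduction}

A neural operator \cite{Lu} is fitted on one family of input functions and is then applied to others. Bayraktar, Feng, Zhang and Zhang \cite{BFZZ} take this approach to the American pricing operator, which maps a payoff to its price surface. Their approximation theorem concerns general Lipschitz payoffs, and their experiment trains on Black--Scholes puts with a range of strikes. The training data there come from a known model and cover a grid of spot prices. In a market the model is unknown, and puts are quoted at the current spot only. This raises a question that precedes any choice of architecture: do the quotes of the strike family determine the operator?

For European options the answer is classical. Dupire's formula \cite{Du} recovers the local volatility from the put surface, and it also produces a model that fits a given surface. Single-stock options, however, are mostly American, and several substitutes for the formula have been developed. Achdou, Indragoby and Pironneau \cite{AIP,Ac} calibrate local volatility to American puts by least squares. De Marco and Henry-Labord\`ere \cite{DH} use short-time asymptotics to fit a parametrized European surface. In practice, quotes are often first converted to European ones, and Burkovska et al.\ \cite{Bu} measure the error of this \emph{de-Americanization} numerically. Acciaio et al.\ \cite{ABKP} characterize consistency with a general martingale model in discrete time. Exact results for diffusions are available for perpetual options in time-homogeneous models, where the pricing equation is an ODE \cite{AJ,EH,HK}. The closest of these is by Ekstr\"om and Hobson \cite{EH}, who construct a model from perpetual put prices and observe that the volatility above the spot is not determined. We know of no exact existence or non-uniqueness theorem for nondegenerate local volatility and the full two-parameter surface of finite-maturity American puts.

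We prove both, near the Black--Scholes model. Puts whose strike exceeds a critical level are exercised at once, so their prices carry no further information. One might therefore expect some freedom in the volatility above that level. But raising the volatility there raises the price of every live put that matures afterwards. In the perpetual problem the volatility above the spot enters the prices through a single number. Here a two-parameter family of free boundary problems is disturbed, and all of them must be corrected by one coefficient. Theorem \ref{thm:main} shows that an exact smooth correction exists. Consequently the American put surface determines neither the local volatility, nor the pricing operator, nor the European put surface.

As in \cite{DH}, our unknown is the European surface. The main observation is that a variation of this surface changes the American price at a given strike and maturity by a positive multiple of the variation at that point, plus an integral over earlier times. Scaling alone would give this integral a non-integrable singularity at expiry. It is integrable because, at time $\theta$ before expiry, the exercise boundary lies at distance of order $\sqrt{\theta\log(1/\theta)}$ from the strike. The logarithm separates the gamma of the option from the boundary layer of the killed process.

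Section \ref{sec:assm} fixes the setting and states the results. Section \ref{sec:eur} parametrizes models by European prices. Section \ref{sec:fb} estimates the dependence of the free boundary on the model, up to expiry. Section \ref{sec:lin} derives and inverts the Volterra operator, and Section \ref{sec:alg} runs the iteration.

\section{Assumptions and main result}\label{sec:assm}

Fix an interest rate $r>0$, a constant $a_0>0$ and times $0<t_0<\bar T$. The stock pays no dividends and its spot price is $1$.

\begin{definition}[Models and prices]
A model is a smooth function $a=\sigma^2/2$ on $[0,\bar T]\times\R$ that is bounded together with each of its derivatives and satisfies $\inf a>0$. The log-price solves
\[
dX_t=(r-a(t,X_t))\,dt+\sqrt{2a(t,X_t)}\,dB_t,\qquad X_0=0 .
\]
For a maturity $T\le\bar T$, the American pricing operator is
\[
\Gamma_a(g)(t,x)=\sup_{t\le\tau\le T}\E_{t,x}\big[e^{-r(\tau-t)}g(e^{X_\tau})\big],
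\]
where $\tau$ ranges over stopping times. The American put and European call surfaces are
\[
P_a(T,k)=\sup_{\tau\le T}\E\big[e^{-r\tau}(e^k-e^{X_\tau})^+\big],\qquad
C_a(T,k)=\E\big[e^{-rT}(e^{X_T}-e^k)^+\big].
\]
We write $P_0,C_0$ for the surfaces of the Black--Scholes model $a\equiv a_0$.
\end{definition}

We use the following facts about the Black--Scholes American put \cite{BBRS,CC}. With unit strike and time to maturity $T$, it is exercised exactly when the log-price is at most $-k^*(T)$. The function $k^*$ is smooth, positive and increasing on $(0,\infty)$, and
\begin{equation}\label{eq:BS}
k^*(T)\sim\sqrt{2a_0T\log(1/T)}\qquad(T\to0).
\end{equation}
The price is convex in the stock, nondecreasing in $T$, and smooth up to the boundary of the continuation region, where smooth fit holds. In particular $P_0(T,k)=e^k-1$ if and only if $k\ge k^*(T)$. Put
\[
\Omega=\{(T,k):0<T\le\bar T,\ k\le k^*(T)\}.
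\]

\begin{assumption}\label{assm}
The functions $\varphi,\psi$ are smooth on $(0,\bar T]\times\R$ and vanish for $T\le t_0$. They have compact support in $\{k<k^*(T)\}$ and $\{k>k^*(T)\}$ respectively.
\end{assumption}

\begin{theorem}[Exact calibration]\label{thm:main}
Let Assumption \ref{assm} hold and let $\delta>0$. For every sufficiently small $|\varepsilon|$ there is a model $a$, equal to $a_0$ for $t\le t_0$, such that
\begin{align}
P_a(T,k)&=P_0(T,k)+\varepsilon\varphi(T,k)&&\text{for all }0<T\le\bar T,\ k\in\R,\label{eq:goalP}\\
C_a(T,k)&=C_0(T,k)+\varepsilon\psi(T,k)&&\text{for all }0<T\le\bar T,\ k\ge k^*(T)+\delta.\label{eq:goalC}
\end{align}
The models can be chosen so that $a\to a_0$ uniformly as $\varepsilon\to0$.
\end{theorem}

\begin{corollary}[Non-uniqueness]\label{cor}
Infinitely many models, arbitrarily close to $a_0$, satisfy $P_a=P_0$ on $(0,\bar T]\times\R$. Among them there are
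\begin{enumerate}
\item[(i)] models with $\Gamma_a(g)(0,0)\ne\Gamma_{a_0}(g)(0,0)$ for a Lipschitz payoff $g$;
\item[(ii)] models in which some European put with $k<k^*(T)$ does not have its Black--Scholes price.
\end{enumerate}
\end{corollary}

\begin{remark}
The norm $(\E\sup_t|G(t,X_t)|^2)^{1/2}$ used in \cite{BFZZ} dominates $|G(0,0)|$. By (i), no procedure whose input is the put surface recovers $\Gamma_a$ in this norm for all models. By (ii), no de-Americanization of puts is exact for all models. The theorem is local: the allowed size of $\varepsilon$ depends on the data, including $\bar T$.
\end{remark}

Below, $C,c>0$ may depend on $r,a_0,t_0,\bar T,\delta,\varphi,\psi$ and on the orders of the derivatives and weights in question. They never depend on $N$, $f$, $T$, $k$ or the small parameter $\varepsilon$. We write $\jb x=1+|x|$.

\section{European option pricing operator}\label{sec:eur}

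Let $\cD=\partial_x^2-\partial_x$, let $p_0(t,x)$ be the Black--Scholes density of $X_t$, and put
\[
\rho_0=\cD C_0=e^{x-rt}p_0 .
\]
We write points as $(t,x)$ or as $(T,k)$. Functions denoted by $f$ or $v$ are smooth and vanish for $t\le t_0$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

We need two linear operators on functions on $\Omega$, both defined in the coordinates $(T,k-k^*(T))$. The first, $\cX$, is Seeley's extension \cite{Se} in the second coordinate, cut off so that $\cX v=0$ for $k\ge k^*(T)+\delta$. For each $T$, the derivatives of $\cX v$ up to order $n$ on $\{k>k^*(T)\}$ are bounded by a constant times those of $v$ on $[k^*(T)-1,k^*(T)]$, \emph{at the same $T$}.

For the second, take a Schwartz function $\zeta$ supported in $[0,\infty)$ with integral $1$ and all higher moments zero \cite{Dur}. For $N\ge2$, we obtain $\cS_Nv$ by convolving $v$ with $N^2\zeta(N\cdot)\otimes\zeta(N\cdot)$ and multiplying by $1-\chi(k+\log N)$. Since the kernel is one-sided, this uses only values on $\Omega$, and $\cS_Nv$ vanishes for $T\le t_0$.

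\begin{definition}
A function $v$ is $N$-regular if for every $n\ge0$, with constants independent of $N$,
\[
|\nabla^nv|\le CN^n\jb k^{C},\qquad |v|\le CN^ne^{-n|k|}.
\]
\end{definition}

For such $v$, Taylor's formula bounds the convolution error and the second inequality bounds the cutoff error. This gives
\begin{equation}\label{eq:smooth}
\|v-\cS_{N^{3/2}}v\|_\infty\le CN^{-n/2}(\log N)^C\le CN^{-n/3}\qquad\text{for every }n\ge1.
\end{equation}
Fix $\bar x$ such that $\psi$ and all extensions $\cX v$ vanish for $x\ge\bar x$. For $f$ on $[0,\bar T]\times\R$ vanishing for $x\ge\bar x$, put
\[
|f|_N=\sup_{n\ge0}\ \sup_{t,x}\frac{\jb x^2|\nabla^nf(t,x)|}{c_nN^{(n-12)^+}}.
\]
This is nonincreasing in $N$. We fix the constants $c_n$ so large that for all $N\ge2$
\begin{equation}\label{eq:gauge}
|\psi/\rho_0|_N\le1,\qquad |\cX\cS_Nv|_N\le N^{13}\|v\|_\infty .
\end{equation}

\begin{definition}
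The function $f$ is $N$-admissible if $|f|_N\le\eta$, where $\eta>0$ is a small constant.
\end{definition}

In Sections \ref{sec:eur}--\ref{sec:lin}, $f^0$ and $f^1$ are $N$-admissible and $f=(1-\mu)f^0+\mu f^1$ with $0\le\mu\le1$. To count powers of $N$, we write $[n]=N^{(n-10)^+}$ and use the rule
\begin{equation}\label{eq:rule}
\prod_i[n_i]\le[n]\qquad\text{if }\ \max_in_i\le n\ \text{ and }\ \sum_i(n_i-5)^+\le n .
\end{equation}
This is clear if at most one $n_i$ exceeds $10$, and otherwise $\sum(n_i-10)^+\le n-10$. The second condition in \eqref{eq:rule} holds for the terms of the Leibniz and chain rules of total order $n$, even if each factor carries four extra derivatives. So in such formulas only the order of each single factor has to be checked.

\begin{lemma}\label{lem:eur}
Put $\rho=\cD(C_0+\rho_0f)$ and
\begin{equation}\label{eq:dupire}
a=a_f=\frac{(\partial_t+r\partial_x)(C_0+\rho_0f)}{\rho}.
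\end{equation}
For small $\eta$, this is a model with $C_a=C_0+\rho_0f$, and $X_t$ has density $p=e^{rt-x}\rho$. The ratios $a/a_0$ and $p/p_0$ lie in $[1/2,2]$, and their derivatives of order $n$ in $(t,x,\mu)$ are at most $C[n]$.
\end{lemma}

\begin{proof}
For $t\ge t_0$, the functions $\rho/\rho_0-1$ and $a\rho/\rho_0-a_0$ are linear in the derivatives of $f$ of order at most two. The coefficients are polynomials of degree at most two in $x$, smooth in $t$. This gives the bounds. Applying $\cD$ to the numerator of \eqref{eq:dupire} gives $\rho_t+r\rho_x=\cD(a\rho)$, that is,
\begin{equation}\label{eq:FP}
p_t=(ap)_{xx}-((r-a)p)_x .
\end{equation}
Since $p=p_0$ for $t\le t_0$ and $p$ is bounded afterwards, it is the density of $X_t$. Finally, $C_a-C_0-\rho_0f$ is annihilated by $\cD$ and tends to zero as $x\to\infty$, so it vanishes.
\end{proof}

\section{American put and PDE with free boundary}\label{sec:fb}

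The parameter is $\lambda=(T,k,\mu)$, where $(T,k)\in\Omega$ and $T\ge t_0/2$. Let $U(t,x)$ be the value of the put in the model $a_f$, and set
\[
t=T(1-\theta),\qquad \xi=x-k,\qquad w=e^{-k}U-1+e^\xi,\qquad A=Ta,\qquad\nu=Tr .
\]
With $L=A\cD+\nu(\partial_\xi-1)$, the function $w$ is the unique solution of growth $O(1+e^\xi)$ of
\begin{equation}\label{eq:obst}
\min\{w_\theta-Lw+\nu,\ w\}=0\quad(0<\theta\le1),\qquad w(0,\xi)=(e^\xi-1)^+ .
\end{equation}
Write
\[
z=e^{-\xi}w_\xi,\quad \gamma=z_\xi=e^{-\xi}\cD w,\quad Z=e^\xi(z+\sqrt\theta),\quad
\Lambda=\log(e/\theta),\quad R=\sqrt{\theta\Lambda}.
\]
The function $R$ is increasing on $(0,1]$. \emph{The notation $F\lesssim G$ means $F\le C\Lambda^CG$.}

The continuation region will be $\{\xi>b(\theta)\}$, and we flatten it by $y=\xi-b(\theta)$. Unless stated otherwise, $\partial_\lambda^n$ is a derivative of order $n$ at fixed $(\theta,y)$. The \emph{box} at $(\theta_0,y_0)$ is the set $\{|\theta-\theta_0|\le h^2,\ |y-y_0|\le h\}$ intersected with $\{\theta\le1,\ y\ge0\}$, where $h=c\sqrt{\theta_0}/\Lambda(\theta_0)$ and $c$ is small. We denote by $\|G\|_j$ the parabolic H\"older norm of order $j+1/2$ of $G$ on this box, after dilation to unit size. It is a function of the center. Up to logarithms, a derivative in $y$ thus costs $\theta^{-1/2}$ and a derivative in $\theta$ costs $\theta^{-1}$.

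We use the local $W^{2,1}_p$ and Schauder estimates for the Dirichlet problem \cite[Chapter IV]{LSU}, the latter in the following form. Suppose that after dilation $G$ solves a uniformly parabolic equation with coefficients $\mathbf c$, source $F$ and boundary values $G_\partial$, and that $\|\mathbf c\|_0\lesssim1$. Then
\begin{equation}\label{eq:Sch}
\|G\|_{j+2}\lesssim\sup|G|+\|F\|_j+\|G_\partial\|_{j+2}+\sum_{i=1}^j\|\mathbf c\|_i\|G\|_{j+2-i},
\end{equation}
with the right side taken on a slightly larger box. The constant is polynomial in $\|\mathbf c\|_0$, as one sees by covering with smaller boxes.

\begin{proposition}\label{prop:fb}
We have $\{w>0\}=\{\xi>b(\theta)\}$. The functions $b$ and $w$ are smooth in $(\theta,y,\lambda)$ for $\theta>0$, $y\ge0$, and $w=w_y=0$, $w_{yy}=\nu/A$ at $y=0$. Moreover:
\begin{enumerate}
\item[(i)] For some $c_*>0$, we have $-CR\le b\le-c_*R$. The function $\gamma(\theta,\cdot)$ is a probability density on $(b,\infty)$, and
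\begin{equation}\label{eq:gamma}
\gamma+\sqrt\theta\,|\gamma_y|\lesssim\theta^{-1/2}e^{-c\xi^2/\theta}.
\end{equation}
\item[(ii)] For $j\ge1$, we have $\|b\|_j\lesssim\sqrt\theta\,[j]$ and $\|w\|_j+\|w_y\|_j\lesssim Z[j]$.
\item[(iii)] For $n,j\ge1$, we have $\|\partial_\lambda^nb\|_j\lesssim\sqrt\theta\,[n+j]$ and $\|\partial_\lambda^nw\|_j\lesssim\sqrt\theta\,Z\,[n+j]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first replace $(A,\nu)$ by
\[
\chi(\theta/\tau-2)\,(a_0,r)+(1-\chi(\theta/\tau-2))\,(A,\nu),\qquad\tau>0\text{ small},
\]
and prove the estimates uniformly in $\tau$. Applying $n$ operators from $\theta\partial_\theta,\partial_\xi,\partial_\lambda$ to the new coefficients, in the variables $(\theta,\xi)$, gives at most $C[n]$. For $\theta\le\tau$, the solution is the Black--Scholes one and does not depend on $\lambda$.

\step{Step 1 (classical solutions)} For a smooth solution, $V=A\cD w$ satisfies the Stefan problem
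\begin{equation}\label{eq:stefan}
V_\theta=LV+\frac{A_\theta-\nu A_\xi}{A}V\quad(\xi>b),\qquad
V=\nu,\quad b'=-\nu-\frac A\nu V_\xi\quad(\xi=b).
\end{equation}
Conversely, solve \eqref{eq:stefan} from the Black--Scholes data at $\theta=\tau/2$. After flattening, $b'$ is a lower-order functional of $V$. The usual contraction argument in H\"older spaces therefore gives a local solution that is smooth, has bounded derivatives, and depends smoothly on $\lambda$; see \cite[Chapter 8]{Fr} and \cite{Sc} for the classical problem. By the bootstrap in Step 4, it continues as long as $V$ and $b'$ stay bounded. Steps 2 and 3 bound them, so the solution exists up to $\theta=1$.

Define $w$ by $A\cD w=V$ and $w=w_\xi=0$ at $b$, and put $w=0$ below $b$. The residual $w_\theta-Lw+\nu$ is annihilated by $\cD$, and it vanishes at $b$ together with its $\xi$-derivative. Hence it is zero above $b$. The maximum principle gives $V>0$, so $w$ solves \eqref{eq:obst}. Also
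\begin{equation}\label{eq:z}
z_\theta=(Az_\xi)_\xi+(A+\nu)z_\xi,\qquad z(\theta,b)=0,
\end{equation}
so $0\le z\le1$ and $w\le e^\xi z$. After the time change $\int_0^\theta\nu$, the interest rate is $1$ and the diffusion coefficient $A/\nu$ lies between two positive constants. As $\cD w\ge0$, comparison puts $w$ between the two corresponding Black--Scholes solutions. Now \eqref{eq:BS} gives $-CR\le b\le-c_*R$.

\step{Step 2 (a relative gradient bound)} We adapt Hamilton's estimate \cite{Ha} to show that
\begin{equation}\label{eq:ham}
\gamma\le C\sqrt{\Lambda/\theta}\,(z+\sqrt\theta).
\end{equation}
Work on $\theta_0/2\le\theta\le\theta_0$. Put $\partial=\sqrt A\,\partial_\xi$, $F=\log(z+\sqrt{\theta_0})$ and $Q=\partial F$. Equation \eqref{eq:z} has the form $z_\theta=\partial^2z+\beta\partial z$, with $\beta$ and $\partial\beta$ bounded. For $\mathcal H=\partial_\theta-\partial^2-(2Q+\beta)\partial$, we compute
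\[
\mathcal HF=-Q^2,\qquad\mathcal HQ=\Big(\partial\beta+\frac{A_\theta}{2A}\Big)Q .
\]
Hence $\Psi=(\theta-\theta_0/2)Q^2+C_1F$ satisfies $\mathcal H\Psi\le0$ for large $C_1$. On the free boundary $\gamma=\nu e^{-b}/A\le C$, so $\Psi\le C$ there. The same holds at $\theta=\theta_0/2$. Thus $\Psi\le C$ everywhere, and $\theta_0Q^2\le C-2C_1F\le C\Lambda$ at $\theta=\theta_0$. This is \eqref{eq:ham}.

\step{Step 3 (speed of the boundary)} We show that
\begin{equation}\label{eq:speed}
|b'|\le C\Lambda/\sqrt\theta,
\end{equation}
by a barrier of the kind used for directional monotonicity in \cite{Ca}. Let $\xi_0=b(\theta_0)$, and work in the region $\theta_0/2<\theta\le\theta_0$, $b(\theta)<\xi<\xi_0+\sqrt{\theta_0}$. With $\partial$ as above,
\[
(\partial_\theta-L)w=-\nu,\qquad|(\partial_\theta-L)\partial w|\le C\theta_0^{-1}\partial w,\qquad
(\partial_\theta-L)w_\theta=A_\theta\cD w+\nu_\theta(w_\xi-w-1).
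\]
By \eqref{eq:ham} and $w\le(\xi-b)w_\xi$, there is $M=C\sqrt{\Lambda(\theta_0)}\ge1$ such that
\[
|w_\theta|+\theta_0|(\partial_\theta-L)w_\theta|\le M(1+\theta_0^{-1/2}\partial w),\qquad w\le M\sqrt{\theta_0}\,\partial w .
\]
Consider
\[
\Psi_\pm=\frac{C_3M^2}{\sqrt{\theta_0}}\Big(\frac{2\theta}{\theta_0}\Big)^{C_3}\partial w-\frac{C_2M}{\theta_0}w
+\frac{2M}{\theta_0}\big((\xi-\xi_0)^2+\theta_0-\theta\big)\pm w_\theta .
\]
Choosing first $C_2$ and then $C_3$ large gives $(\partial_\theta-L)\Psi_\pm\ge0$. On the free boundary only the third term survives. On the rest of the parabolic boundary that term is at least $M$, and the first term dominates the remaining multiples of $\partial w$. So $\Psi_\pm\ge0$. Since $\Psi_\pm(\theta_0,\xi_0)=0$, its $\xi$-derivative there is nonnegative. Together with $w_{\theta\xi}=-b'w_{\xi\xi}$ on the boundary, this proves \eqref{eq:speed}.

\step{Step 4 (space-time derivatives)} We now use the variables $(\theta,y)$. On a box, $F$ from Step 2 satisfies $|F_y|\le C/h$ and $F_\theta=(AF_y)_y+O(h^{-2})$. Averaging in $y$ shows that $F$ has bounded oscillation there. So $Z$ varies by a bounded factor on each box, and $Z\le C\sqrt\theta$ on boxes that meet $y=0$.

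By \eqref{eq:ham} and \eqref{eq:speed}, $V\lesssim\theta^{-1/2}Z$, and the dilated form of \eqref{eq:stefan} has bounded coefficients with Lipschitz leading coefficient. The $W^{2,1}_p$ estimate gives $\|V\|_1\lesssim\theta^{-1/2}Z$. As in \cite{Sc}, the formula for $b'$ bounds $\|b'\|_j$ in terms of $\|V\|_{j+1}$, and then \eqref{eq:Sch} bounds $\|V\|_{j+2}$. The latter step uses derivatives of $A$ of order at most $j+2$. By induction and \eqref{eq:rule},
\[
\|V\|_j\lesssim\theta^{-1/2}Z[j],\qquad\|b'\|_j\lesssim\theta^{-1/2}[j+1].
\]
The identities $w_{yy}=w_y+V/A$ and $w_\theta=V+(\nu+b')w_y-\nu(w+1)$ now give (ii).

\step{Step 5 (parameter derivatives)} We prove (iii) by induction on $n$, for all $j$ at once. Let $\cP=\partial_\theta-A\cD-(\nu+b')\partial_y+\nu$, so that $\cP w=-\nu$ and $\cP w_y=A_y\cD w$. Differentiating the first equation gives
\[
\cP\partial_\lambda^nw=(\partial_\lambda^nb')w_y+(\partial_\lambda^nb)A_y\cD w+F_n,
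\]
where $F_n$ contains $\lambda$-derivatives of $w$ and $b$ of order less than $n$ only. Hence Alinhac's good unknown \cite{Al}, $\omega=\partial_\lambda^nw-(\partial_\lambda^nb)w_y$, satisfies
\begin{equation}\label{eq:good}
\cP\omega=F_n,\qquad\omega|_{y=0}=0,\qquad\omega_y|_{y=0}=-\frac\nu A\,\partial_\lambda^nb .
\end{equation}
The terms of $F_n$ are of three kinds:
\begin{itemize}
\item a derivative of $A$, times factors $\partial_\lambda^ib$ with $1\le i<n$, times $\cD\partial_\lambda^lw$ with $l<n$;
\item $(\partial_\lambda^lb')\,\partial_\lambda^{n-l}w_y$ with $1\le l<n$;
\item $(\partial_\lambda^l\nu)\,\partial_\lambda^{n-l}(w_y-w-1)$ with $l\ge1$.
\end{itemize}
Each has size $\lesssim\theta^{-1/2}Z$, since $Z\ge c\sqrt\theta$. In the norm $\|\cdot\|_{j-1}$, no factor has total order above $(n-1)+(j+1)=n+j$. By (ii), the induction hypothesis and \eqref{eq:rule},
\[
\|F_n\|_{j-1}\lesssim\theta^{-1/2}Z[n+j].
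\]
By \eqref{eq:ham}, $\cP Z=A_ye^\xi\gamma+e^\xi/(2\sqrt\theta)\ge-C_4\sqrt{\Lambda/\theta}\,Z$. So for any $l\ge1$ the function
\[
\Psi=\sqrt\theta\,(4l+\Lambda)^l\exp\Big(C_4\int_0^\theta\sqrt{\Lambda(\vartheta)/\vartheta}\,d\vartheta\Big)Z
\]
satisfies $\cP\Psi\ge\frac14\theta^{-1/2}\Lambda^lZ$. Since $\omega=0$ for $\theta\le\tau$ and $\omega=O(e^\xi)$, comparison gives $|\omega|\lesssim\sqrt\theta\,Z[n+1]$. Then \eqref{eq:Sch} gives $\|\omega\|_{j+1}\lesssim\sqrt\theta\,Z[n+j]$. The last identity in \eqref{eq:good} gives the bound on $\partial_\lambda^nb$, and the definition of $\omega$ gives the bound on $\partial_\lambda^nw$.

\step{Step 6 (conclusion)} At $\theta=2\tau$, the modified and the original put values are both within $C\sqrt\tau$ of the payoff. So they converge to each other as $\tau\to0$. The estimates give locally smooth convergence of $b$ and $w$ and pass to the limit.

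By \eqref{eq:z}, $z(\theta,\xi)$ is the probability that a diffusion with bounded coefficients, started at $\xi$, avoids the boundary until expiry. For $\xi\le0$ survival requires reaching $0$, and for $\xi\ge0$ so does absorption. Thus $z\le Ce^{-c\xi^2/\theta}$ for $\xi\le0$, and $1-z\le Ce^{-c\xi^2/\theta}$ for $\xi\ge0$. In particular $\int\gamma\,d\xi=1$. Applying \eqref{eq:Sch} to $z$ or to $1-z$ gives \eqref{eq:gamma}.
\end{proof}

\section{The linearized calibration operator}\label{sec:lin}

\subsection{The calibration equation}

At $k=k^*(T)$ the price has zero derivative with respect to the model. Near that curve we therefore measure the mismatch by an implied spot. Put
\[
w^*=e^{-k}(P_0+\varepsilon\varphi-e^k+1).
\]
For small $\varepsilon$, the function $\sqrt{w^*}$ is smooth on $\Omega\cap\{k\ge-1,\ T\ge t_0/2\}$. Indeed, $w^*$ is positive for $k<k^*(T)$ and vanishes exactly to second order at $k^*(T)$. Similarly, $y\mapsto\sqrt{w(1,y)}$ is smooth on $[0,\infty)$. Its derivative is bounded below on bounded intervals, because $w_{yy}(1,0)=\nu/A$, $w_{yyy}$ is locally bounded and $w_y$ increases. So for $k\ge-1$ we can define smooth functions $Y\ge0$ and $\Xi$ of $\lambda$ by
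\[
w(1,y=Y)=w^*,\qquad\Xi=k+b(1)+Y .
\]
Thus $\Xi$ is the initial log-price at which the excess over the exercise value has its target size. On $\Omega$, set
\begin{equation}\label{eq:Phi}
\Phi(f)=\frac{\chi(k)\,(P_{a_f}-P_0-\varepsilon\varphi)-(1-\chi(k))\,\Xi}{\rho_0(T,k)} .
\end{equation}
This vanishes for $T\le t_0$. Since $w$ is nondecreasing and locally Lipschitz in $\xi$, the two contributions to the numerator never have opposite signs, and
\begin{equation}\label{eq:control}
|P_{a_f}-P_0-\varepsilon\varphi|\le C|\Phi(f)|\qquad\text{on }\Omega .
\end{equation}

Let $g(y_0;t,x)$ be the density of $X_t$ started at time $0$ from $k+b(1)+y_0$ and killed at the exercise boundary. Put
\[
q=\chi(k)\,g(-k-b(1);\cdot)+(1-\chi(k))\,\frac{g(Y;\cdot)}{e^kw_y(1,Y)},
\]
where the quotient is extended by continuity to $Y=0$. The derivative $\partial_\mu U$ at fixed $(t,x)$ is $e^k\omega$, with $\omega$ as in \eqref{eq:good} for $n=1$. It solves the backward equation with source $(\partial_\mu a)e^x\gamma$ and vanishes on the boundary and at expiry. Also $\partial_\mu\Xi=-\omega(1,Y)/w_y(1,Y)$. The Feynman--Kac formula therefore gives
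\begin{equation}\label{eq:var}
\rho_0(T,k)\,\partial_\mu\Phi(f)=\int_{t_0}^T\!\int_{k+b}^\infty e^{x-rt}\,(\partial_\mu a)\,\gamma\,q\,dx\,dt .
\end{equation}

\subsection{The killed density}

Put $\theta_1=1-t_0/\bar T$ and fix $\theta_1<\theta_2<\theta_3<1$. Note that $t\ge t_0$ implies $\theta\le\theta_1$, and that $a=a_0$ for $\theta\ge\theta_1$. We estimate
\[
u=\frac{p-q}{p_0(T,k)} .
\]
Call the region $|\xi|\le c_*R/2$ the \emph{core}.

\begin{lemma}\label{lem:u}
For $\theta\le\theta_2$,
\begin{equation}\label{eq:u1}
\|u\|_2\lesssim e^{-c\theta k^2},\qquad\|\partial_\lambda^nu\|_2\lesssim N^n\jb k^C .
\end{equation}
There are $\kappa>0$ and a function $\bar u(\lambda)$ such that in the core, for $\theta\le\theta_1$,
\begin{equation}\label{eq:u2}
\sqrt\theta\,\big(\jb k|u|+|u_y|\big)+\theta\big(\jb k|u_y|+|u_{yy}|\big)+|u-\bar u|\le C\theta^\kappa,
\qquad|\bar u|\le C\jb k^{-\kappa}.
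\end{equation}
\end{lemma}

\begin{proof}
Above the boundary, $u$ solves \eqref{eq:FP}, which in flattened variables reads
\begin{equation}\label{eq:uflat}
-u_\theta=(Au)_{yy}-((\nu-A+b')u)_y .
\end{equation}
Its boundary values are $p/p_0(T,k)$.

\step{Step 1 (initial and boundary data)} Suppose first that $k\le-1$. Then $u$ starts from zero at $t=0$. The Gaussian formula for $p_0$ gives
\begin{equation}\label{eq:ratio}
\frac{p(t,x)}{p_0(T,k)}\le Ct^{-1/2}\exp\Big(-\frac{\theta k^2}{4a_0t}\Big)\le Ce^{-c\theta k^2}\qquad(x\le k).
\end{equation}
So the boundary values vanish to infinite order at $t=0$. Away from $t=0$, differentiating them on a box costs powers of $\Lambda$ and $1+\theta k^2$, and differentiating in $\lambda$ costs in addition a factor $N\jb k^C$. Hence the boundary values satisfy \eqref{eq:u1}.

Suppose now that $k\ge-1$, so that $k$ is bounded. Let $G$ solve
\[
G_\theta=AG_{yy}+(\nu-A+b')G_y\quad(\theta_3<\theta\le1),\qquad G|_{y=0}=0,
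\]
with an initial value at $\theta_3$ of unit $L^2$ norm, independent of $\lambda$. Here $A=Ta_0$. By induction, the energy estimate bounds $\partial_\lambda^nG$ in $L^\infty L^2\cap L^2H^1$ by $C[n+2]$. Local parabolic estimates then give $|\partial_\lambda^n\partial_y^jG(1,y)|\le C[n+j+2]$. So at $\theta=1$ and for bounded $y$, the derivatives of order $n$ in $(\lambda,y)$ of $G/y$, $w_y/y$ and $w/y^2$ are at most $C[n+3]$. The same bound follows for $Y$ by implicit differentiation, and then for $G(1,Y)/w_y(1,Y)$ and $G(1,-k-b(1))$ where they are used. By duality, $\partial_\lambda^nq$ has $L^2$ norm at most $CN^n$ at $\theta_3$. The same energy and local estimates for \eqref{eq:uflat} give \eqref{eq:u1} on compact subintervals of $[\theta_1,\theta_3)$. The boundary values satisfy \eqref{eq:u1} for all $\theta\le\theta_3$.

\step{Step 2 (propagation)} Equation \eqref{eq:uflat} runs toward decreasing $\theta$, and its zeroth-order coefficient is bounded. The maximum principle gives $|u|\le Ce^{-c\theta k^2}$, and \eqref{eq:Sch} gives the first bound in \eqref{eq:u1}. By Proposition \ref{prop:fb} and induction, $\partial_\lambda^nu$ solves \eqref{eq:uflat} with a source whose norm $\|\cdot\|_0$ is $\lesssim\theta^{-1}N^n\jb k^C$. Integration in $\theta$ costs one more logarithm. The maximum principle and \eqref{eq:Sch} give the second bound.

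\step{Step 3 (the gain in the core)} Extend $q$ by zero below the boundary. It then solves \eqref{eq:FP} on the whole line with a sink of strength $aq_x$ on the boundary. Let $\Pi(t',x';t,x)$ be the transition density and $t_2=T(1-\theta_2)$. Duhamel's formula gives
\[
u(t,x)=\int_\R\Pi(t_2,x';t,x)u(t_2,x')\,dx'+\int_{t_2}^t\Pi(t',k+b(\vartheta);t,x)\frac{(aq_x)(t',k+b(\vartheta))}{p_0(T,k)}\,dt',
\]
where $t'=T(1-\vartheta)$. By \eqref{eq:u1} and \eqref{eq:ratio}, $|u(t_2,\cdot)|\le Ce^{-ck^2}$, and the last fraction is at most $C\Lambda(\vartheta)^C\vartheta^{-1/2}e^{-c\vartheta k^2}$. The forward equation has H\"older coefficients, so \cite[Chapters 1 and 9]{Fr}
\[
|\partial_x^i\Pi|\le C(t-t')^{-(i+1)/2}e^{-c(x-x')^2/(t-t')},\qquad i=0,1,2 .
\]
In the core, $\xi-b(\vartheta)\ge c_*R(\vartheta)/2$ for $\vartheta\ge\theta$, while $t-t'\le\bar T\vartheta$. In the second integral we thus have $|\partial_x^i\Pi|\le C\vartheta^{-(i+1)/2}e^{-c\Lambda(\vartheta)}$, which gains a positive power of $\vartheta$. For some $\kappa\in(0,1/8)$ it follows that
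\[
|\partial_x^iu|\le Ce^{-ck^2}+C\int_\theta^1\vartheta^{2\kappa-1-i/2}e^{-c\vartheta k^2}\,d\vartheta .
\]
With a smaller $c$, this gives
\[
|u|\le C\jb k^{-4\kappa}e^{-c\theta k^2},\qquad|\partial_x^iu|\le C\theta^{2\kappa-i/2}e^{-c\theta k^2}\quad(i=1,2).
\]
By the equation, $|u_t|\le C\theta^{2\kappa-1}$ in the core. So $\bar u=\lim_{t\to T}u(t,k)$ exists, and \eqref{eq:u2} follows.
\end{proof}

\subsection{The Volterra representation}

\begin{proposition}\label{prop:volterra}
Let $v=f^1-f^0$. Then $\partial_\mu\Phi(f)=\bar s\,v+\cK_fv$ on $\Omega$, where
\[
\cK_fv(T,k)=\int_0^{\theta_1}\Big(m_0(\theta)\,v(t,k+b)+\int_0^\infty m_1(\theta,y)\,v(t,k+b+y)\,dy\Big)d\theta .
\]
The coefficients $\bar s,m_0,m_1$ depend on $(T,k,f)$ but not on $v$. For $n,l\ge0$,
\begin{equation}\label{eq:kernel}
|\partial_\lambda^nm_0|+\int_0^\infty e^{ly}|\partial_\lambda^nm_1|\,dy\le C\theta^{\kappa_n-1}N^n\jb k^{\ell_n},\qquad
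|\partial_\lambda^n\bar s|\le CN^n\jb k^{\ell_n},
\end{equation}
where $\kappa_n>0$ and $\ell_0=0$. If $\eta$ and $|\varepsilon|$ are small enough, then $\bar s\ge c$.
\end{proposition}

\begin{proof}
\step{Step 1 (integration by parts)} Put $E=\rho_0v$ and $s=q/p$. Differentiating \eqref{eq:dupire} gives
\[
\rho\,\partial_\mu a=\mathcal ME,\qquad\mathcal ME:=E_t-aE_{xx}+(a+r)E_x .
\]
So the integrand in \eqref{eq:var} is $(\mathcal ME)\gamma s$. In the variables $(t,x)$, equations \eqref{eq:z} and \eqref{eq:FP} give
\[
-\gamma_t=\big((a\gamma)_x+(a+r)\gamma\big)_x,\qquad s_t=as_{xx}+\Big(\frac{2(ap)_x}p+a-r\Big)s_x .
\]
With $J=a^2\rho\gamma s_x$, the formal adjoint of $\mathcal M$ therefore satisfies
\[
\mathcal M^*(\gamma s)=-\gamma s_t-2(a\gamma)_xs_x-a\gamma s_{xx}-(a+r)\gamma s_x=-\frac{2J_x}{a\rho}.
\]
Since $s=0$ on the boundary and $E=0$ for $x\ge\bar x$, we get
\begin{equation}\label{eq:parts}
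\int_{k+b}^\infty(\mathcal ME)\gamma s\,dx=\frac d{dt}\int_{k+b}^\infty E\gamma s\,dx-\frac{EJ}{a\rho}\Big|_{x=k+b}-2\int_{k+b}^\infty\frac{EJ_x}{a\rho}\,dx .
\end{equation}
By \eqref{eq:gamma}, the mass of $\gamma$ outside the core tends to zero as $t\to T$. By Lemma \ref{lem:u},
\[
\int_{k+b}^\infty E\gamma s\,dx\to\bar s\,E(T,k),\qquad\bar s:=1-\bar u\,\frac{p_0(T,k)}{p(T,k)} .
\]
Integrating \eqref{eq:parts} in time gives the representation, with
\begin{equation}\label{eq:m}
m_0=-\frac{T\rho_0}{a\rho}H\Big|_{y=0},\qquad m_1=-\frac{2T\rho_0}{a\rho}H_y,\qquad
H=\frac J{\rho_0(T,k)}=a^2e^{\xi+\nu\theta}\gamma\Big(\frac{p_x}pu-u_y\Big).
\end{equation}

\step{Step 2 (size of the kernel)} For $\theta\le\theta_1$ we have $|p_x/p|\le C(\jb k+|\xi|)$ and $|(p_x/p)_x|\le C$. Also $\jb ke^{-c\theta k^2}\le C\theta^{-1/2}$. Hence \eqref{eq:gamma} and \eqref{eq:u1} give
\[
|H|+\sqrt\theta\,|H_y|\lesssim\theta^{-1}e^{-c\xi^2/\theta}.
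\]
In the core, \eqref{eq:u2} improves this by a factor $\theta^\kappa$. Outside the core, $e^{-c\xi^2/(2\theta)}$ is at most a positive power of $\theta$. After decreasing $\kappa$ and $c$, we obtain, uniformly in $\lambda$,
\begin{equation}\label{eq:low}
|m_0|\le C\theta^{\kappa-1},\qquad|m_1|\le C\theta^{\kappa-3/2}e^{-c((y-CR)^+)^2/\theta}.
\end{equation}
This proves \eqref{eq:kernel} for $n=0$.

\step{Step 3 (derivatives of the kernel)} Proposition \ref{prop:fb} and \eqref{eq:u1} give
\begin{equation}\label{eq:high}
|\partial_\lambda^nm_0|\lesssim\theta^{-1}N^n\jb k^C,\qquad|\partial_\lambda^nm_1|\lesssim\theta^{-3/2}e^{2y}N^n\jb k^C .
\end{equation}
These bounds miss integrability only by logarithms, and we recover the gain by interpolation. On a cube of side $c/N$, the Landau--Kolmogorov inequality states that
\[
|G|\le\alpha M,\quad|\nabla^{n+1}G|\le MN^{n+1},\quad\alpha\le1
\qquad\Longrightarrow\qquad|\nabla^nG|\le C\alpha^{1/(n+1)}MN^n .
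\]
Apply it at fixed $(\theta,y)$, in the coordinates $(T,k-k^*(T),\mu)$, using \eqref{eq:low} and the bound \eqref{eq:high} of order $n+1$. The first bound in \eqref{eq:high} gains $\theta^{\kappa/(n+1)}$. The second gains the same factor and a positive power of the Gaussian in \eqref{eq:low}. Integration in $y$ gives \eqref{eq:kernel} for $m_0$ and $m_1$.

For $\bar s$, take a smooth probability density $\phi$ supported in $[-c_*/2,c_*/2]$, and put
\[
\bar u_\theta=\int_0^\infty u(\theta,y)\,\theta^{-1/2}\phi\big((y+b)/\sqrt\theta\big)\,dy .
\]
Then $|\bar u_\theta-\bar u|\le C\theta^\kappa$ and $|\partial_\lambda^n\bar u_\theta|\lesssim N^n\jb k^C$. Interpolate for $\bar u_{\theta/2}-\bar u_\theta$ and sum over dyadic $\theta$. This gives the bound for $\bar u$, and hence for $\bar s$.

\step{Step 4 (positivity)} By \eqref{eq:u2}, $\bar s\ge1/2$ when $k$ is below a fixed constant. It remains to treat a compact set of $(T,k)$.

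First let $f=0$ and $\varepsilon=0$, so that $\Xi=0$. The function $\partial_TU$, taken at fixed $(t,x)$, is a nontrivial nonnegative solution of the backward equation and vanishes on the boundary. By the strong maximum principle and Hopf's lemma, it is positive in the continuation region and has positive $x$-derivative on the boundary. So $e^{-rt}\int q\,\partial_TU\,dx$ is a positive constant in $t$, also when $k=k^*(T)$. By the pricing equation,
\[
\partial_TU(t,x)=a_0e^x\gamma(t,x)-r\int_x^\infty e^{x'}\gamma(t,x')\,dx' .
\]
As $t\to T$, the last term tends to zero in $L^1(k+b,\infty)$ by Proposition \ref{prop:fb}(i), and $q$ stays bounded. The constant therefore equals $a_0\rho_0(T,k)\bar s$, and $\bar s>0$.

Now take any sequence of data with $\eta\to0$, $\varepsilon\to0$ and $(T,k)$ convergent. The estimates of order at most $10$ do not involve $N$. By compactness and uniqueness, $b$, $w$, $Y$ and $q$ converge to their Black--Scholes counterparts, locally for $0<\theta<1$ in the case of $q$. Since $|u-\bar u|\le C\theta^\kappa$ uniformly in the core, $\bar s$ converges to a Black--Scholes value, which is positive. This proves the uniform lower bound.
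\end{proof}

\subsection{Inversion}

Fix $\eta$ as in Proposition \ref{prop:volterra}. For $v$ on $\Omega$, put $\cL_fv=\bar sv+\cK_f\cX v$.

\begin{lemma}\label{lem:inv}
Let $f,f^0,f^1$ be $N$-admissible and vanish for $x\le-1-\log N$.
\begin{enumerate}
\item[(i)] The operator $\cL_f$ is invertible. Both $\cL_f$ and $\cL_f^{-1}$ have norm at most $C$ in $L^\infty$ and map $N$-regular functions to $N$-regular functions.
\item[(ii)] The function $\Phi(f)$ is $N$-regular, and $\|\Phi(f)\|_\infty\le C(|\varepsilon|+\|f\|_\infty)$.
\item[(iii)] Along the segment from $f^0$ to $f^1$, we have $\|\partial_\mu^2\Phi\|_\infty\le CN^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal B=\bar s^{-1}\cK_f\cX$. The time lag in $\cK_f$ is $T\theta\ge t_0\theta/2$, and $\cX$ acts at fixed time. Consider the norm $\sup e^{-\beta T}W(k)|v|$, where $W$ is $e^{l|k|}$ or $\jb k^{-l}$ with $l\ge0$. By \eqref{eq:kernel} with $n=0$, the operator $\mathcal B$ has norm at most
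\[
C\int_0^1\theta^{\kappa_0-1}e^{-\beta t_0\theta/2}\,d\theta\le C\beta^{-\kappa_0}.
\]
For large $\beta$, the Neumann series inverts $I+\mathcal B$. This gives the $L^\infty$ bound and preserves the decay condition in $N$-regularity.

For the derivatives, put $|v|_{(i)}=N^{-i}\sup e^{-\beta T}\jb k^{-l_i}|\nabla^iv|$, with $l_i$ increasing fast enough. Differentiate $\mathcal Bv$ in $(T,k)$, using $|\partial_\lambda^ib|\le CN^{i-1}$ for $i\ge1$. The terms that contain the highest derivative of $v$ contain only undifferentiated kernels and first derivatives of $b$. Therefore
\[
|\mathcal Bv|_{(i)}\le C\beta^{-\kappa_0}|v|_{(i)}+C\sum_{j<i}|v|_{(j)} .
\]
Given $n$, choose $\beta$ so that the first coefficient is at most $1/2$ for all $i\le n$. The system is triangular, so the Neumann series converges in all of these norms, with bounds independent of $N$. Multiplication by $\bar s^{\pm1}$ preserves $N$-regularity by \eqref{eq:kernel}.

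(ii) The function $\Phi(0)$ is supported in the support of $\varphi$, and each of its derivatives is $O(\varepsilon)$. The function $f$ is $N$-regular because of its support. Integrate Proposition \ref{prop:volterra} along the segment from $0$ to $f$, and use the estimates just proved.

(iii) Differentiate $\bar sv+\cK_fv$ once in $\mu$, where $v=f^1-f^0$. By \eqref{eq:kernel}, the result is at most
\[
CN\jb k^C\sup_{t,x}e^{-|x-k|}\big(|v|+|\nabla v|\big)(t,x)\le CN(\log N)^C\le CN^2 .\qedhere
\]
\end{proof}

\section{Algorithm}\label{sec:alg}

We construct the model by Newton's method with smoothing, in the manner of Nash and Moser \cite{Mo}. Take $N_0$ large, put $N_{j+1}=N_j^{3/2}$, and define
\begin{equation}\label{eq:newton}
f_0=\varepsilon\psi/\rho_0,\qquad v_j=-\cL_{f_j}^{-1}\Phi(f_j),\qquad f_{j+1}=f_j+\cX\cS_{N_{j+1}}v_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
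\step{Step 1 (convergence of the mismatch)} Write $\Delta_j=\|\Phi(f_j)\|_\infty$. Each $f_j$ vanishes for $x\le-1-\log N_j$. We claim that
\begin{equation}\label{eq:ind}
|f_j|_{N_j}\le\eta/2,\qquad\Delta_j\le N_j^{-100}.
\end{equation}
For $j=0$ this follows from \eqref{eq:gauge} and Lemma \ref{lem:inv}(ii), provided $|\varepsilon|\le cN_0^{-100}$. Suppose that it holds up to $j$. Then $\|v_j\|_\infty\le C\Delta_j$, and \eqref{eq:gauge} gives
\begin{equation}\label{eq:incr}
|f_{j+1}-f_j|_{N_{j+1}}\le CN_{j+1}^{13}\Delta_j\le CN_j^{-80}.
\end{equation}
Summing gives the first claim for $j+1$ if $N_0$ is large.

Put $\mu=2\eta^{-1}|f_{j+1}-f_j|_{N_{j+1}}\le1$. Then $f_{j+1}$ is the point with parameter $\mu$ on a segment that starts at $f_j$ and has $N_{j+1}$-admissible endpoints. By Proposition \ref{prop:volterra} and Lemma \ref{lem:inv}(iii),
\[
\|\Phi(f_{j+1})-\Phi(f_j)-\cL_{f_j}\cS_{N_{j+1}}v_j\|_\infty\le CN_{j+1}^2\mu^2\le CN_j^{42}\Delta_j^2 .
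\]
Next, $\Phi(f_j)+\cL_{f_j}\cS_{N_{j+1}}v_j=\cL_{f_j}(\cS_{N_{j+1}}v_j-v_j)$. By Lemma \ref{lem:inv}, $v_j$ is $N_j$-regular with constants independent of $j$ and $N_0$. So \eqref{eq:smooth} gives
\begin{equation}\label{eq:rec}
\Delta_{j+1}\le CN_j^{42}\Delta_j^2+C(n)N_j^{-n/3}\qquad\text{for every }n\ge1 .
\end{equation}
With $n=480$, the right side is at most $CN_j^{-158}\le N_j^{-150}=N_{j+1}^{-100}$ for large $N_0$. This proves \eqref{eq:ind}.

\step{Step 2 (smoothness)} Suppose that $\Delta_j=O(N_j^{-l})$ for some $l\ge100$. Then \eqref{eq:rec} gives the same statement with $4l/3-28\ge l+5$ in place of $l$. Hence $\Delta_j$ decays faster than every power of $N_j$. By \eqref{eq:incr}, $f_j$ converges to a limit $f$, and $\jb x^2\nabla^nf_j$ converges uniformly for every $n$.

It follows that $a_{f_j}$ converges with all derivatives to a model $a$, which equals $a_0$ for $t\le t_0$. We may let $N_0\to\infty$ as $\varepsilon\to0$. Then \eqref{eq:incr} shows that $a\to a_0$ uniformly.

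\step{Step 3 (the prices)} Driven by the same Brownian motion, the stock prices of the models $a_{f_j}$ converge in $L^2$, uniformly in time. So the put and call prices converge. By Lemma \ref{lem:eur}, $C_a=C_0+\rho_0f$. All corrections in \eqref{eq:newton} vanish for $k\ge k^*(T)+\delta$, which gives \eqref{eq:goalC}.

By \eqref{eq:control}, equation \eqref{eq:goalP} holds on $\Omega$. In particular $P_a(T,k)=e^k-1$ at $k=k^*(T)$. The function $P_a(T,k)-e^k$ is nonincreasing in $k$ and is at least $-1$. So $P_a=e^k-1=P_0$ for all $k\ge k^*(T)$, where $\varphi=0$. This proves \eqref{eq:goalP} for all strikes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\varphi=0$, and choose $\psi$ with $\psi(T,k)\ne0$ at some point with $k\ge k^*(T)+\delta$. Different values of $\varepsilon$ give different call prices there, and hence different models with $P_a=P_0$. Without dividends an American call has the European price. So $g(S)=(S-e^k)^+$ satisfies
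\[
\Gamma_a(g)(0,0)-\Gamma_{a_0}(g)(0,0)=\varepsilon\psi(T,k),
\]
which proves (i).

For (ii), we first find $\psi$ with $\cK_0(\psi/\rho_0)(\bar T,-1)\ne0$. Suppose that there is none. By \eqref{eq:m}, the function $H$ of this Black--Scholes put is then constant in $x$ on $x>k^*(t)$, for $t_0<t<\bar T$. It tends to zero as $x\to\infty$, so it vanishes there. Since $\gamma>0$ by the strong maximum principle, $s$ is constant in $x$ on this region. But $s(t,x)$ is the probability that a Brownian bridge from $0$ to $x$ avoids the exercise boundary. It is less than $1$ and tends to $1$ as $x\to\infty$, a contradiction.

Use this $\psi$ in the construction. By \eqref{eq:newton}, $f=\varepsilon\psi/\rho_0+\cX(f|_\Omega)$. If $f$ vanished on $\Omega$, then $f=\varepsilon\psi/\rho_0$, and Proposition \ref{prop:volterra} would give
\[
0=\Phi(\varepsilon\psi/\rho_0)(\bar T,-1)=\varepsilon\,\cK_0(\psi/\rho_0)(\bar T,-1)+O(\varepsilon^2).
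\]
This is impossible for small $\varepsilon\ne0$. So $C_a\ne C_0$ at some point with $k<k^*(T)$. By put--call parity, the European put prices differ there too.
\end{proof}

\end{document}
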